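# FROM EXPANSION TO LENGTH GENERALIZATION: GROKKING WITHOUT HIDDEN-STATE AUGMENTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An overparameterized recurrent model can fit all short sequences and still fail on longer ones. For a linear RNN of width $h$ trained on addition modulo $d$, exact length generalization is known under two interventions: augmenting the initial states until they span the hidden space, and sending the initialization gain to zero. We show that both can be removed. For any fixed gain $\varepsilon>1$, ordinary training on sequences of length $\Theta(\log h)$ converges with high probability to a recurrence that is exact at every length, provided $d$ and $h/d$ exceed a fixed power of $\log h$. Zero loss alone would require length $h-d+1$. We then determine the grokking delay in this regime, with no assumption on the trajectory. At test length $T$, it is asymptotically $d^2T\log\varepsilon$.

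## 1 INTRODUCTION

A recurrent network applies one family of transitions at every step, so it can be run on inputs far longer than its training sequences. Whether it stays correct depends on which solution training selects. Failures are common in practice (Delétang et al., 2023). Even for linear RNNs, global minima can agree within the training horizon and differ arbitrarily beyond it (Kamber & Parhi, 2026).

Earlier work has addressed this through the initialization or the data. Cohen-Karlik et al. (2023) prove extrapolation for a single symmetric transition matrix, assuming exactly balanced initialization and convergence to zero loss. Buitrago & Gu (2025) attribute failures to unexplored hidden states and improve extrapolation by varying the initial state.

The closest work is Anonymous (2026), whose framework we adopt. Its Corollary 3.1 proves exact length generalization for modular addition, using at least $h-d$ augmentation directions and a gain tending to zero. Its Theorem 4.1 describes the grokking delay (Power et al., 2022), assuming a late-time expansion with unique slowest modes. An explicit value for the delay requires a further unproved assumption.

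These results leave two questions. Can ordinary training from a random initialization of ordinary size find an exact recurrence? If so, how late does generalization arrive?

**Our contributions.** We answer both questions for gains above one and large moduli.

1. **Exact generalization without augmentation or small initialization.** A logarithmic training horizon suffices at every fixed gain above one. For widths polynomial in $d$, a constant horizon suffices at a larger gain. We also identify the form of the limit and give a convergence rate.
2. **An unconditional delay law.** The delay grows linearly in the test length. We prove upper and lower bounds with the same leading constant.

## 2 SETUP OF FRAMEWORK

The task, model, loss and initialization law are those of Anonymous (2026).

### 2.1 Modular Addition

An action $a\in\mathbb Z_d$ acts on one-hot states by $P_ae_x=e_{x+a}$. For a word $w=a_j\cdots a_1$, write $P_w=P_{a_j}\cdots P_{a_1}$, and likewise for other matrix families. The symbol $\mathbb E$ averages over independent uniform letters. Our proofs never use commutativity, so they also cover the regular representation of any group of order $d$.

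### 2.2 Overparameterized Linear RNN

Let $h>d\ge2$ and $k=h-d$. The encoder $E=(I_d,0)^\top$ and decoder $O=E^\top$ are frozen. The trained matrices and their outputs are

$$R_a=\begin{pmatrix}A_a&B_a\\C_a&D_a\end{pmatrix}\in\mathbb R^{h\times h},\qquad Y_w=OR_wE .$$

The model *length-generalizes* if $Y_w=P_w$ for every word $w$.

**Training objective.** The error at horizon $T$ is

$$\mathcal E^{(T)}(R)=\frac1{2Td}\sum_{j=1}^T\mathbb E_{|w|=j}\|Y_w-P_w\|_F^2 .$$

We run gradient flow $\dot R_a=-\nabla_{R_a}\mathcal L_L^{\rm reset}$ on the unaugmented loss $\mathcal L_L^{\rm reset}=\mathcal E^{(L)}$.

**Recurrent initialization.** The entries of the $R_a(0)$ are independent $\mathcal N(0,\varepsilon^2/h)$ variables.

## 3 FROM EXPANSION TO LENGTH GENERALIZATION

We first determine what zero loss can guarantee. The source pool of Anonymous (2026) adds initial states $(e_x,\pm\rho g_i)$ with label $e_x$, for $\rho>0$ and $g_1,\dots,g_n\in\mathbb R^k$. Ordinary training is the case $n=0$.

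**Proposition 3.1 (Limit of zero-loss arguments).** *Let $g_1,\dots,g_n$ be linearly independent. Every zero-loss solution length-generalizes if and only if $n+L>h-d$.*

The proof (Appendix A.1) is the classical subspace-chain argument for automata (Paz, 1971). Without augmentation, any guarantee for $L\le h-d$ must therefore come from the dynamics. Our main theorem gives one.

**Theorem 3.1 (Expanding initialization yields length generalization).** *There is an absolute constant $K$ with the following property. Suppose*

$$\varepsilon^L\ge h^K\qquad\text{and}\qquad\min(d,h/d)\ge(\varepsilon L)^K. \tag{1}$$

*With probability at least $1-Kh^{-1/2}$, gradient flow on $\mathcal L_L^{\rm reset}$ converges to a length-generalizing limit of the form*

$$R_{a,\infty}=\begin{pmatrix}P_a&0\\C_{a,\infty}&D_{a,\infty}\end{pmatrix}\qquad\text{or}\qquad R_{a,\infty}=\begin{pmatrix}P_a&B_{a,\infty}\\0&D_{a,\infty}\end{pmatrix}.$$

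*The first form occurs if $\sum_a\|B_a(0)\|_F^2<\sum_a\|C_a(0)\|_F^2$, and the second otherwise. Moreover, $\mathcal L_L^{\rm reset}(R(t))\le h^Ke^{-2t/(Ld^2)}$ for all $t\ge2Ld^2$.*

The proof is in Appendices A.2–A.5. Substitution into Eq. (1) gives two concrete regimes.

**Corollary 3.1 (Logarithmic and constant horizons).** *The probability of exact length generalization tends to one in each of the following cases.*

1. *The gain $\varepsilon>1$ is fixed, $L=\lceil K\log h/\log\varepsilon\rceil$, and $h\to\infty$ with $\min(d,h/d)\ge(\log h)^{K+1}$.*
2. *For a fixed $r$, $d^2\le h\le d^r$, $\varepsilon=d^{1/(2K)}$, $L=\lceil2K^2r\rceil$, and $d\to\infty$.*

**The mechanism.** Products of the random matrices $D_a$ spread any hidden signal almost isotropically within $L$ steps, so the model generates its own coverage. Because $\varepsilon>1$, these long paths initially dominate the loss. They shrink $B$ and $C$ before $D$ can lose its mixing property. A conservation law keeps the larger block away from zero, which forces the smaller one to vanish while $A$ learns the task.

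**Scope.** The constant $K$ is large and not optimized. We do not cover small moduli or gains $\varepsilon\le1$, where the augmented small-gain guarantee remains the available result. We also do not prove that our horizon is necessary. The limiting hidden dynamics are still expanding, so exactness refers to exact arithmetic.

## 4 MEMORIZATION AND LENGTH-GENERALIZATION TIMES

We now ask when the limit's accuracy becomes visible at a given length. For $\tau>0$, let

$$t^{(T)}(\tau)=\inf\{t_0:\mathcal E^{(T)}(R(t))\le\tau\text{ for all }t\ge t_0\}.$$

Following Anonymous (2026), the grokking delay is $\Delta t_{L,T}(\tau)=t^{(T)}(\tau)-t^{(L)}(\tau)$.

**Theorem 4.1 (Linear delay law).** *Assume Eq. (1) and put $\delta=\min(d,h/d)^{-1/32}$. With probability at least $1-Kh^{-1/2}$, for every $\tau>0$,*

$$1-\delta\le\liminf_{T\to\infty}\frac{\Delta t_{L,T}(\tau)}{d^2T\log\varepsilon}\le\limsup_{T\to\infty}\frac{\Delta t_{L,T}(\tau)}{d^2T\log\varepsilon}\le1+\delta .$$

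The proof is in Appendix B. The slowest training modes are essentially changes of basis of the visible state, and they decay at a rate close to $1/d^2$. Almost surely they are active and sustain a small leak through the hidden block. A rollout of length $T$ amplifies this leak by about $\varepsilon^T$, and balancing the two exponentials gives the law. The leading slope does not depend on $h$, $L$ or $\tau$.

## 5 CONCLUSION

In this model, exact length generalization needs neither augmentation nor small initialization. An expanding random recurrence supplies the coverage, and the same expansion makes the grokking delay linear in the test length. Exact generalization from short unaugmented sequences at gains $\varepsilon\le1$, or for a fixed modulus, is left open here.

## REFERENCES

Anonymous. From memorization to length generalization: Grokking in recurrent models. Submitted to ICLR 2027, 2026.

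R. Buitrago and A. Gu. Understanding and improving length generalization in recurrent models. *ICML*, 2025.

E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen, and A. Globerson. Learning low dimensional state spaces with overparameterized recurrent neural nets. *ICLR*, 2023.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

G. Delétang et al. Neural networks and the Chomsky hierarchy. *ICLR*, 2023.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 31, 1979.

C. González-Guillén, M. Junge, and I. Nechita. On the spectral gap of random quantum channels. arXiv:1811.08847, 2018.

A. Kamber and R. Parhi. Large learning rates impair length generalization. arXiv:2611.35584, 2026.

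T. C. Kwok, L. C. Lau, and A. Ramachandran. Spectral analysis of matrix scaling and operator scaling. *FOCS*, 2019.

H. Min, S. Tarmoun, R. Vidal, and E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.

A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

G. Pisier. Random matrices and subexponential operator spaces. *Israel J. Math.*, 203, 2014.

A. Power, Y. Burda, H. Edwards, I. Babuschkin, and V. Misra. Grokking: Generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.

## A PROOFS OF THE MAIN THEORETICAL RESULTS

**Norms.** For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. For families indexed by letters or words, put $\langle M,N\rangle=\mathbb E\operatorname{tr}M_a^\top N_a$ and

$$|M|^2=\langle M,M\rangle,\quad\|M\|_{\rm r}^2=\|\mathbb EM_aM_a^\top\|,\quad\|M\|_{\rm c}^2=\|\mathbb EM_a^\top M_a\|,\quad\|M\|_*=\max(\|M\|_{\rm r},\|M\|_{\rm c}).$$

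We use the following elementary facts freely.

- If $M$ has $n$ rows, then $\|M\|_*\le|M|\le\sqrt n\|M\|_{\rm r}$.
- For products over independent letters, $\|\cdot\|_{\rm r}$ and $\|\cdot\|_{\rm c}$ are submultiplicative, and $|MN|\le\min(|M|\|N\|_{\rm r},\|M\|_{\rm c}|N|)$.
- By Cauchy–Schwarz, $\|\mathbb EM_aXN_a^\top\|\le\|M\|_{\rm r}\|X\|\|N\|_{\rm r}$.
- Consequently $\|\mathbb EM_a\otimes N_a\|\le\min(\|M\|_{\rm r}\|N\|_{\rm c},\|M\|_{\rm c}\|N\|_{\rm r})$. We identify $\mathbb EM_a\otimes N_a$ with the map $X\mapsto\mathbb EM_aXN_a^\top$ in Frobenius norm.

Error terms refer to $\|\cdot\|$ for matrices and $\|\cdot\|_*$ for families.

**Constants.** We fix a large absolute constant $q$ in Appendix A.5 and then take $K$ much larger. Implied constants depend on neither. The notation $\tilde{\mathcal O}$ hides a factor $(\varepsilon L)^{\mathcal O(1)}$. Set $\zeta=\min(d,h/d)^{-1/16}$ and $\ell=\lfloor L/20\rfloor$. Eq. (1) gives

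$$L\ge K^2,\qquad\varepsilon L\ge L\log\varepsilon\ge K\log h,\qquad h^{-1/32}\le\zeta\le(\varepsilon L)^{-K/16},\qquad\zeta^\ell\le h^{-K}.$$

In particular, each $\tilde{\mathcal O}(\zeta^{j+1})$ below is at most $\zeta^j/2$.

**Time.** Let $F=Ld\,\mathcal L_L^{\rm reset}$ and $s=t/(Ld^2)$. With gradients taken in $\langle\cdot,\cdot\rangle$, the flow is $R'=-\nabla F$.

### A.1 Proof of Proposition 3.1

Let $\mathcal U_j$ be the span of the states reached from the sources in at most $j$ steps. Then $\dim\mathcal U_0=d+n$, and the chain grows strictly until it is invariant under all $R_a$. If $L-1\ge k-n$, then $\mathcal U_{L-1}$ is invariant. Zero loss gives $OR_a=P_aO$ on $\mathcal U_{L-1}$, so $Y_w=P_w$ for all $w$.

If $n+L\le k$, choose orthonormal $f_1,\dots,f_L$ orthogonal to every $g_i$. Set $A_a=P_a$, $C_a=f_1e_0^\top$, $D_a=\sum_{i<L}f_{i+1}f_i^\top$ and $B_a=e_0f_L^\top$. The loss is zero, but $Y_w-P_w=e_0e_0^\top$ for $|w|=L+1$. □

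### A.2 Initialization and Mixing

Let $U^0=R(0)/\varepsilon$ have blocks $A^0,B^0,C^0,D^0$, and let $\mathcal PX=\operatorname{tr}(X)I_k/k$.

**Lemma A.1 (Good initialization).** *With probability $1-\mathcal O(h^{-1/2})$:*

1. *$\mathbb EU^0_aU_a^{0\top}$ and $\mathbb EU_a^{0\top}U^0_a$ equal $I+\mathcal O(\zeta^8)$;*
2. *$\|A^0\|_*$, $\|B^0\|_{\rm c}$ and $\|C^0\|_{\rm r}$ are $\mathcal O(\zeta^8)$;*
3. *$\|\mathbb ED^0_a\otimes D^0_a-\mathcal P\|$ and $\|\mathbb EP_a\otimes D^0_a\|$ are $\mathcal O(\zeta^8)$;*
4. *$\big||B^0|^2-|C^0|^2\big|\ge1/h$.*

*Proof.* For $N\ge n$, the singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+r$ of $\sqrt N$ with probability at least $1-2e^{-r^2/2}$ (Davidson & Szarek, 2001). Stacking the $d$ letters and taking $r=\sqrt h$ gives the first two claims.

The third claim follows a known argument (Pisier, 2014; González-Guillén et al., 2018). Write $\mathbf E$ for expectation over the initialization. Take fixed matrices $N_a$ of size at most $h$ and norm at most $\nu$. Let $Q=\sum_aN_a\otimes D^0_a$ and $Q_0=\sum_aD^0_a$. Every word in the $D^0_a$ and their transposes has nonnegative expected trace, by Wick's formula. Hence

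$$\mathbf E\|Q\|^{2m}\le h\nu^{2m}\,\mathbf E\operatorname{tr}(Q_0Q_0^\top)^m\le h^2\nu^{2m}d^m\,\mathbf E\|D^0_0\|^{2m}.$$

For $m=\lceil\log h\rceil$, the $L^{2m}$ norm of $\|Q\|$ is thus $\mathcal O(\nu\sqrt d)$. Apply this to $N=P$. Apply it also, conditionally, to an independent copy $N=\hat D$ of $D^0$, for which $\max_a\|\hat D_a\|$ has $L^{2m}$ norm $\mathcal O(1)$.

The families $G^\pm=(D^0\pm\hat D)/\sqrt2$ are independent copies of $D^0$, and

$$D^0\otimes D^0-\hat D\otimes\hat D=G^+\otimes G^-+G^-\otimes G^+.$$

Since $\mathbf E\hat D_a\otimes\hat D_a=(k/h)\mathcal P$, Jensen's and Markov's inequalities give the third claim.

Finally, $dh|B^0|^2$ and $dh|C^0|^2$ are independent $\chi^2_{d^2k}$ variables with density $\mathcal O(1/(d\sqrt k))$. They differ by less than $d$ with probability $\mathcal O(k^{-1/2})$. □

From now on we work on this event.

**Lemma A.2 (Robust mixing).** *Let $\|\bar D-D^0\|_*\le2\zeta^6$ and $\Phi(X)=\mathbb E\bar D_aX\bar D_a^\top$. For symmetric $X$ and $\ell\le j\le L$,*

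$$\|\Phi^jX-\mathcal PX\|=\tilde{\mathcal O}(\zeta^6)\,\|X\|_1/k .$$

*Proof.* The quantities $\|\Phi I-I\|$, $\|\Phi^*I-I\|$ and $\|\Phi-\mathcal P\|$ are all at most some $\theta=\mathcal O(\zeta^6)$. Put $X_0=X-\mathcal PX$, $X_{i+1}=(1-\mathcal P)\Phi X_i$ and $m_i=\operatorname{tr}\Phi X_i$. Each $X_i$ is traceless, so

$$|m_i|\le\theta\|X_i\|_1,\qquad\|X_{i+1}\|_1\le(1+2\theta)\|X_i\|_1,\qquad\|X_{i+1}\|_F\le\theta\|X_i\|_F .$$

By induction, $\Phi^jX=X_j+k^{-1}\big(\operatorname{tr}(X)\Phi^jI+\sum_{i<j}m_i\Phi^{j-1-i}I\big)$. Now use $\Phi^iI=I+\mathcal O(L\theta)$ and $\theta^j\le h^{-K}$. □

### A.3 The Fast Phase

The loss is invariant under $(B,C)\mapsto(\lambda B,C/\lambda)$, so $|C|^2-|B|^2$ is conserved. This is the balance law of Du et al. (2018). Min et al. (2021) used such an imbalance to prove convergence for feedforward linear networks.

The map $R_a\mapsto R_{-a}^\top$ preserves the flow, every $\mathcal E^{(T)}$ and the event of Lemma A.1, and it exchanges the roles of $B$ and $C$. We may therefore assume

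$$|C|^2-|B|^2\ge1/h\quad\text{at all times}. \tag{2}$$

Write

$$U=\frac R\varepsilon=\begin{pmatrix}\bar A&\beta\bar B\\\gamma\bar C&\bar D\end{pmatrix},\qquad|\bar B|=|\bar C|=\sqrt d,\qquad\sigma=\frac{\beta^2\gamma^2d}k .$$

We show that mixing persists along the flow, a strategy also used for operator scaling (Kwok et al., 2019). Consider the conditions

$$\begin{gathered}\|\bar A\|_*\le\zeta^4,\qquad\|\bar B-B^0\|_{\rm r},\ \|\bar C-C^0\|_{\rm c}\le\zeta^5,\\\|\bar B\|_{\rm c},\ \|\bar C\|_{\rm r},\ \|\bar D-D^0\|_*\le\zeta^6,\qquad h^{-q}\le\beta,\gamma\le1+\zeta^6 .\end{gathered} \tag{3}$$

They hold initially, because $\beta(0),\gamma(0)=1+\mathcal O(\zeta^8)$. Define

$$S=\operatorname{diag}(\beta I_d,I_k),\qquad W=S^{-1}US=\begin{pmatrix}\bar A&\bar B\\\beta\gamma\bar C&\bar D\end{pmatrix},\qquad\Psi(X)=\mathbb EW_aXW_a^\top .$$

Let $\Pi=EE^\top$ and $G_j=\Psi^j\Pi=\sigma\Xi_j$.

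Under Eq. (3), $\mathbb E\bar B\bar B^\top=I+\mathcal O(\zeta^5)$ and $\mathbb E\bar B\bar D^\top=\mathcal O(\zeta^5)$. Hence the second block column of $U$ or $W$ has r-norm at most $1+\mathcal O(\zeta^5)$, while the first has r-norm $\mathcal O(\zeta^4)$. The same argument applies to block rows and c-norms. So $\|U\|_*,\|W\|_*\le1+\mathcal O(\zeta^4)$, and products of at most $L$ factors have norm at most $2$.

**Lemma A.3 (Self-generated coverage).** *Under Eq. (3), for $L/4\le j\le L$,*

$$\Xi_j=I+\begin{pmatrix}\tilde{\mathcal O}(\zeta^4)&\tilde{\mathcal O}(\zeta^5)\\\tilde{\mathcal O}(\zeta^5)&\tilde{\mathcal O}(\zeta^6)\end{pmatrix}.$$

*Proof. Step 1: rough bounds.* Splitting at the first exit from the visible block gives

$$W_wE=E\bar A_w+\beta\gamma\sum_{w=uav}W_u\begin{pmatrix}0\\\bar C_a\end{pmatrix}\bar A_v .$$

The sum has r-norm $\tilde{\mathcal O}(\zeta^6)$ and $|\cdot|$-norm $\tilde{\mathcal O}(\sqrt d)$. Hence, for $j\ge1$,

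$$\|(G_j)_{11}\|=\tilde{\mathcal O}(\zeta^8),\qquad\|(G_j)_{21}\|=\tilde{\mathcal O}(\beta\gamma\zeta^{10}). \tag{4}$$

For $j\ge\ell$ we have $\zeta^{4j}\le\beta\gamma$, so $\operatorname{tr}G_j=\tilde{\mathcal O}(k\sigma)$.

*Step 2: an operator-norm bound.* Split $W$ into its first block row, its lower-left block and its $\bar D$ block. Each of the first two pieces has one of its two norms $\mathcal O(\zeta^4)$ and the other $\mathcal O(1)$. By the tensor bound, $\Psi$ is within $\mathcal O(\zeta^4)$ of the map $X\mapsto\operatorname{diag}(0,\mathcal PX_{22})$. For $X\succeq0$ and $i<L$, it follows that

$$\|\Psi^{i+1}X\|_F\le4\operatorname{tr}(X)/\sqrt k+\zeta\|\Psi^iX\|_F .$$

Thus $\|\Psi^\ell X\|_F=\mathcal O(\operatorname{tr}X/\sqrt k)$, and the same holds for $\Psi^*$. For a unit vector $y$,

$$y^\top(\Psi^{2\ell}X)y=\langle\Psi^{*\ell}(yy^\top),\Psi^\ell X\rangle=\mathcal O(\operatorname{tr}X/k).$$

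Taking $X=G_{j-2\ell}$ gives $\|\Xi_j\|=\tilde{\mathcal O}(1)$ for $j\ge3\ell$.

*Step 3: the hidden block.* We have $(G_j)_{22}=\sum_{i<j}\Phi^{j-1-i}Z_i$, where

$$Z_i=\mathbb E\big[\beta^2\gamma^2\bar C(G_i)_{11}\bar C^\top+\beta\gamma\,\bar C(G_i)_{12}\bar D^\top+\beta\gamma\,\bar D(G_i)_{21}\bar C^\top\big].$$

The matrix $Z_0$ is positive semidefinite with trace $k\sigma$. For $i\ge1$, Eq. (4) gives

$$\|Z_i\|_1\le\beta^2\gamma^2d\,\|(G_i)_{11}\|+4\beta\gamma d\,\|(G_i)_{21}\|=\tilde{\mathcal O}(k\sigma\zeta^8).$$

For $i\ge3\ell$, Step 2 and $\|\bar C\|_{\rm r}\le\zeta^6$ give $\|Z_i\|=\tilde{\mathcal O}(\sigma\zeta^6)$.

Let $j\ge4\ell$. Apply Lemma A.2 to the terms with $i<3\ell$, and $\|\Phi^nZ\|\le4\|Z\|$ to the rest. This yields $(\Xi_j)_{22}=I+\tilde{\mathcal O}(\zeta^6)$.

*Step 4: the other blocks.* For $j\ge4\ell$, expanding $\Xi_{j+1}=\Psi\Xi_j$ gives

$$(\Xi_{j+1})_{11}=\mathbb E\bar B\bar B^\top+\tilde{\mathcal O}(\zeta^4),\qquad(\Xi_{j+1})_{12}=\mathbb E\bar A(\Xi_j)_{12}\bar D^\top+\mathbb E\bar B\bar D^\top+\tilde{\mathcal O}(\zeta^6).$$

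So $\|(\Xi_{j+1})_{12}\|\le2\zeta^4\|(\Xi_j)_{12}\|+\tilde{\mathcal O}(\zeta^5)$. Two iterations finish the proof, since $4\ell+2\le L/4$. □

**Lemma A.4 (Fast decoupling).** *Eq. (3) holds up to a time $s_1\le1$ at which $\beta=h^{-q}$.*

*Proof.* Differentiating $F$ gives

$$U_a'=-\sum_{i+j<L}\varepsilon^{2(i+j)}\,\mathbb E_{|u|=i}[U_u^\top\Pi U_u]\;U_a\;\mathbb E_{|v|=j}[U_v\Pi U_v^\top]+\tilde{\mathcal O}(\varepsilon^L).$$

The remainder collects the target terms $\varepsilon^{i+j-1}\mathbb E[U_u^\top EP_u]P_a\mathbb E[P_vE^\top U_v^\top]$. The summands with $i,j<L/4$ also total $\tilde{\mathcal O}(\varepsilon^L)$. Put $\Lambda=\sum_{L/4\le j<L}\varepsilon^{2j}$. Since $\Lambda\sigma\ge\varepsilon^Lh^{K-4q-2}$, both contributions are $\Lambda\sigma\tilde{\mathcal O}(\zeta^8)$.

A summand with $j\ge L/4$ equals

$$\varepsilon^{2(i+j)}\sigma\,S^{-1}\big[(\Psi^{*i}\Pi)\,W_a\,\Xi_j\big]S .$$

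For $i\ge1$, $\|\Psi^{*i}\Pi\|\le4\|\Pi W\|_{\rm c}^2=\mathcal O(\zeta^8)$, so the bracket is $\mathcal O(\zeta^8)$. For $i=0$, the bracket has first block row $(\bar A,\bar B)\Xi_j$ and second block row zero. Conjugation by $S$ multiplies the upper-right block by $1/\beta$ and the lower-left block by $\beta\le2/\gamma$.

The summands with $j<L/4\le i$ obey the transposed estimates, because Eq. (3) is symmetric under transposition. Lemma A.3 now gives

$$\bar A'=-\Lambda\sigma\big(2\bar A+\tilde{\mathcal O}(\zeta^5)\big),\qquad\bar D'=\Lambda\sigma\,\tilde{\mathcal O}(\zeta^8),\qquad(\beta\bar B)'=-\frac{\Lambda\sigma}\beta(\bar B+N),$$

where $\|N\|_{\rm r}=\tilde{\mathcal O}(\zeta^6)$ and $\|N\|_{\rm c}=\tilde{\mathcal O}(\zeta^8)$. Set $\mu=\langle\bar B,N\rangle/d=\tilde{\mathcal O}(\zeta^6)$. Since $|\bar B|$ is constant,

$$\beta'=-\frac{\Lambda\sigma}\beta(1+\mu),\qquad\bar B'=-\frac{\Lambda\sigma}{\beta^2}(N-\mu\bar B).$$

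The same equations hold for $\gamma$ and $\bar C$, with the two norms exchanged.

So, while Eq. (3) holds, $\beta$ and $\gamma$ decrease, and

$$\int\Lambda\sigma\,ds\le1,\qquad\int\Lambda\sigma(\beta^{-2}+\gamma^{-2})\,ds\le4\log(2h^q)=\tilde{\mathcal O}(1).$$

Integrating gives $\|\bar A\|_*=\tilde{\mathcal O}(\zeta^5)$, $\|\bar B-B^0\|_{\rm r}=\tilde{\mathcal O}(\zeta^6)$ and $\|\bar B\|_{\rm c},\|\bar D-D^0\|_*=\tilde{\mathcal O}(\zeta^8)$, with the corresponding bounds for $\bar C$. Every upper bound in Eq. (3) therefore stays strict. Since $\gamma>\beta$, the region can be left only through $\beta=h^{-q}$. Since $\Lambda\sigma\ge1$, this happens by time $1$. □

### A.4 The Visible Dynamics

Let $F_0(A)=\frac12\sum_{j=1}^L\mathbb E_{|w|=j}\|A_w-P_w\|_F^2$ and $H_0=\nabla^2F_0(P)$. Write $Z^\natural=\mathbb EP_a^\top ZP_a$ for the projection of $Z$ onto the matrices commuting with all $P_a$.

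**Lemma A.5 (Visible spectrum).** *The smallest eigenvalue of $H_0$ is $L$, with eigenspace $\mathcal V=\{(ZP_a-P_aZ)_a:Z^\natural=0\}$. Moreover, $\|e^{-sH_0}X\|_*=\mathcal O(e^{-Ls})\|X\|_*$.*

*Proof.* Define $(JX)_a=(\mathbb E_bP_b^\top X_b)P_a$, so that $(J^*X)_a=P_a\mathbb E_bX_bP_b^\top$. Expand

$$\langle X,H_0X\rangle=\sum_{j=1}^L\mathbb E_{|w|=j}\Big\|\sum_{w=uav}P_uX_aP_v\Big\|_F^2 .$$

A pair of equal positions contributes $|X|^2$. A pair of adjacent positions contributes $\langle JX,X\rangle$, and any other pair contributes $\langle J^2X,X\rangle$. Here $J^2$ is the orthogonal projection onto the families $Z^\natural P_a$. Hence

$$H_0=\sum_{j=1}^L\big[jI+(j-1)(J+J^*)+(j-1)(j-2)J^2\big].$$

Direct substitution gives the joint eigenspaces:

| Families | $J+J^*$ | $H_0$ |
|---|---|---|
| $Z^\natural P_a$ | $2$ | $\sum_jj^2$ |
| $ZP_a+P_aZ$, with $Z^\natural=0$ | $1$ | $L^2$ |
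| $ZP_a-P_aZ$, with $Z^\natural=0$ | $-1$ | $L$ |
| orthogonal complement | $0$ | $\sum_jj$ |

The four spectral projections are fixed cubic polynomials in $J+J^*$. Both $J$ and $J^*$ are contractions for $\|\cdot\|_*$, which gives the last claim. □

We compare $A$ with the reference solution $\alpha(s)P$ of Anonymous (2026, Appendix A.2). Here $\alpha(0)=0$ and $\alpha'=\sum_{j\le L}j\alpha^{j-1}(1-\alpha^j)$.

**Lemma A.6 (Stability of the reference solution).** *Suppose $A'=-\nabla F_0(A)+\xi$ on $[0,s^*]$ and $\|A(0)\|_*+\int_0^{s^*}e^s\|\xi\|_*\,ds\le\zeta^3$. Then $\|A-\alpha P\|_*\le\zeta^2$ throughout, and $\int_0^{s^*}e^s\|A-P\|_*\,ds=\tilde{\mathcal O}(1)$.*

*Proof.* With $|u|=i$ and $|v|=j$,

$$\nabla F_0(A)_a=\sum_{i+j<L}\Big(\mathbb E[A_u^\top A_u]A_a\mathbb E[A_vA_v^\top]-\mathbb E[A_u^\top P_u]P_a\mathbb E[P_vA_v^\top]\Big).$$

Each term comes from a multilinear map of norm at most one for $\|\cdot\|_*$. Each length $m$ contributes $2m$ terms of degree less than $2m$.

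Put $\eta=1-\alpha$ and $V=A-\alpha P$, and let $s_2$ satisfy $\eta(s_2)=L^{-5}$. Since $\alpha'\ge\eta$, we have $e^{s_2}\le L^5$. Let $n=\min(L,\lceil1/(2\eta)\rceil)$. On the ball of radius $1-\eta/2$, the map $\nabla F_0$ is $\mathcal O(n^3)$-Lipschitz. For $j\le n$ we have $\alpha^{j-1}\ge1/2$ and $1-\alpha^j\ge j\eta/2$, so $\alpha'\ge\eta n^3/12$.

While $\|V\|_*\le\eta/2$, the relevant Lipschitz constant is therefore $\mathcal O(-\eta'/\eta)$. Grönwall's inequality gives $\|V\|_*\le L^{\mathcal O(1)}\zeta^3$, which is less than $\eta/2$. So this bound holds up to time $s_2$.

After $s_2$, we have $\eta\le L^{-5}e^{-2(s-s_2)}$. The second derivative of $\nabla F_0$ is $\mathcal O(L^4)$ on the ball of radius $1+1/L$. Thus, while $\|V\|_*\le L^{-5}$,

$$V'=-H_0V+\mathcal O(\|V\|_*/L)+\xi .$$

Lemma A.5 and Grönwall's inequality give

$$\|V(s)\|_*=\mathcal O\Big(e^{-2(s-s_2)}\|V(s_2)\|_*+\int_{s_2}^se^{-2(s-r)}\|\xi(r)\|_*\,dr\Big).$$

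This stays below $\zeta^2<L^{-5}$. Integrating against $e^s$ proves the second claim. □

### A.5 Proof of Theorem 3.1

Write $X=A-P$ and $\Gamma=\varepsilon^L$. Let $\Omega$ be the compact region

$$\min_{0\le\alpha\le1}\|A-\alpha P\|_*\le\zeta,\qquad|B|\le2h^{1-q},\qquad|C-C(s_1)|+|D-D(s_1)|\le h^{-2}.$$

At time $s_1$, Lemma A.4 gives $\|A\|_*\le\zeta^3/2$ and $|B|\le h^{1-q}$. Let $R^\circ$ denote $R$ with $B$ set to zero. On $\Omega$, Eqs. (2) and (3) imply

$$|C|\ge1/h,\qquad\|D/\varepsilon-D^0\|_*\le2\zeta^6,\qquad\|R^\circ\|_{\rm r}\le\varepsilon(1+2\zeta). \tag{5}$$

Let $Y^{(n)}$ be the part of $Y$ of degree $n$ in $B$. For outputs, write $\langle Y,Y'\rangle_L=\sum_{j=1}^L\mathbb E_{|w|=j}\operatorname{tr}Y_w^\top Y'_w$, with norm $|\cdot|_L$.

**Lemma A.7 (Strong damping).** *There is $p=h^{\mathcal O(1)}$ such that, for sufficiently large $q$, the following hold on $\Omega$:*

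$$|Y^{(1)}|_L^2\ge2\Gamma^2|B|^2/p,\qquad|\langle Y^{(0)}-P,Y^{(1)}\rangle_L|\le p|X||B|, \tag{6}$$

$$\langle B,\nabla_BF\rangle\ge\Gamma^2|B|^2/p-p|X||B|, \tag{7}$$

$$|\nabla_{(A,C,D)}(F-F_0)|\le p(\Gamma|B|+\Gamma^2|B|^2),\qquad\sqrt F\le p(|X|+\Gamma|B|). \tag{8}$$

*Proof.* Block multiplication gives the identity

$$Y_{aub}-A_aY_{ub}-Y_{au}A_b+A_aY_uA_b=B_a(R_u)_{22}C_b . \tag{9}$$

Take its degree-one part with $|u|=L-2$. Lemma A.2 gives

$$81\,|Y^{(1)}|_L^2\ge\mathbb E\|B_aD_uC_b\|_F^2\ge\varepsilon^{2L-4}|B|^2|C|^2/(2k).$$

With Eq. (5), this proves the first bound in Eq. (6).

For the second bound, expand $A_w-P_w=\sum_{w=uav}A_uX_aP_v$. Also expand $Y^{(1)}_w$ as a sum of products $A\cdots A\,B\,D\cdots D\,C\,A\cdots A$. The expected inner product of two such products is at most $d\prod_i\|\mathbb EM^{(i)}_a\otimes N^{(i)}_a\|$, where $M^{(i)}$ and $N^{(i)}$ are their factors at position $i$. For $M\in\{A,P\}$, Lemma A.1 gives

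$$\|\mathbb EM_a\otimes A_a\|\le(1+\zeta)^2,\qquad\|\mathbb EM_a\otimes D_a\|=\mathcal O(\varepsilon\zeta)\le1 .$$

At most three positions contain $X$, $B$ or $C$, and together they contribute $h^{\mathcal O(1)}|X||B|$. There are $\mathcal O(L^4)$ terms, so Eq. (6) follows.

Next, $|Y^{(0)}-P|_L\le h^{\mathcal O(1)}|X|$, and the derivative of $Y^{(0)}$ is at most $h^{\mathcal O(1)}$. Eq. (5) gives $|Y^{(n)}|_L\le2\sqrt{Ld}\,\Gamma(L|B|)^n$. The derivative of $Y^{(n)}$ in $(A,C,D)$ obeys this bound with an extra factor $L$. Summing over $n$ proves Eq. (8).

Finally, $\langle B,\nabla_BF\rangle=\langle Y-P,\sum_nnY^{(n)}\rangle_L$. The terms not covered by Eq. (6) total at most $h^{\mathcal O(1)}(\Gamma|B|^2+\Gamma^2|B|^3)$. For large $q$ and $K$, this is at most $\Gamma^2|B|^2/p$, which proves Eq. (7). □

*Proof of Theorem 3.1.* Restart the clock at $s_1$. Let $f=|\nabla_{(A,C,D)}(F-F_0)|$, and consider an interval on which $R\in\Omega$ and $\int e^sf\,ds\le h^{-3}$. On this interval Lemma A.6 applies and gives $\int e^s|X|\,ds\le h$. By Eq. (7), almost everywhere,

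$$|B|'\le-\Gamma^2|B|/p+p|X| .$$

Since $p^2|X|/\Gamma^2<h^{1-q}$, we keep $|B|\le h^{1-q}$. Multiplying by $e^s$ and integrating gives

$$\int e^s\,\Gamma^2|B|\,ds\le2p(1+ph)\le4p^2h .$$

Eq. (8) gives $f\le3ph^{1-q}\Gamma^2|B|$, and so $\int e^sf\,ds\le12p^3h^{2-q}$. Fix $q$ large enough for Lemma A.7 and for this quantity to be below $h^{-3}/2$.

Then $C$ and $D$ move by at most $h^{-3}$ in total, and $A$ stays within $\zeta^2$ of $\alpha P$. All conditions defining the interval remain strict, so they hold for all time.

On $\Omega$, $|\nabla F|$ is at most a constant times $|X|+|B|$, which is integrable. The trajectory therefore has finite length, and its limit has $A=P$ and $B=0$. At this limit $Y_w=P_w$ for every word.

Eq. (8) also gives $\int_0^\infty e^s\sqrt F\,ds\le h^{\mathcal O(1)}$. Since $F$ is nonincreasing, $F(s)\le h^{\mathcal O(1)}e^{-2s}$ for $s\ge1$. Restoring the clock, with $s_1\le1$, gives the stated rate. The opposite sign in Eq. (2) gives the transposed limit. □

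## B PROOFS FOR THE DELAY LAW

We continue to assume Eq. (2). Write $x=(A-P,B)$ and $z=(C,D)$. Every point $(0,z)$ has zero loss. Let $H_z$ be the Hessian of $F$ in $x$ at that point, and let $\kappa$ be its smallest eigenvalue.

### B.1 The Slowest Mode Is Active and Visible

**Lemma B.1 (Exact decay rate).** *At the limit $z_\infty$, we have $L-\zeta\le\kappa\le L$. Outside a null set of initializations, $|x(s)|\asymp|B(s)|\asymp e^{-\kappa s}$ as $s\to\infty$, with constants depending on the trajectory.*

*Proof. Step 1: the rate.* Directions in $\mathcal V$ show that $\kappa\le L$. Linearizing Eq. (6) at $A=P$ gives

$$\langle x,H_{z_\infty}x\rangle\ge L|X|^2-2p|X||B|+2\Gamma^2|B|^2/p\ge(L-\zeta)|x|^2 .$$

*Step 2: the limit is generic.* We use the stable foliation theorem (Fenichel, 1979). Suppose a smooth vector field vanishes on a manifold and its transverse eigenvalues at some point of the manifold are negative. Then trajectories starting near that point converge to the manifold, and the map $\pi$ sending a point to its limit is $C^2$.

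Near any $(0,z)$ with $H_z\succ0$, the pair $(x,\pi)$ is therefore a $C^2$ coordinate system. Countably many such charts cover these points, and finite-time flow maps are local diffeomorphisms. So the initializations converging to such a point with $z$ in a prescribed null set form a null set.

*Step 3: activity.* On the fiber $\pi=z$, the flow is $x'=-H_zx+g(x)$, where $g$ is $C^2$ and vanishes to second order at zero. For small $x(0)$, both $x(s)$ and its derivative in $x(0)$ are bounded by a constant times $e^{-\kappa s}$. Variation of constants gives

$$e^{\kappa s}x(s)\longrightarrow v=\Pi_\kappa\Big(x(0)+\int_0^\infty e^{\kappa r}g(x(r))\,dr\Big),$$

where $\Pi_\kappa$ projects onto the $\kappa$-eigenspace. The map $x(0)\mapsto v$ is $C^1$, with derivative $\Pi_\kappa\ne0$ at zero. Its zero set near zero is thus null. By Fubini's theorem and pullback under the flow, $v\ne0$ almost surely.

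*Step 4: visibility.* Suppose $v=(X,0)$. Then $H_0X=\kappa X$ with $\kappa\le L$, so $X\in\mathcal V$. Also, the mixed $B$–$A$ block of $H_z$ annihilates $X$.

It remains to show that this block is injective on $\mathcal V$ for almost every $z$. Injectivity is the nonvanishing of a polynomial in $z$, so one example suffices. Take $D=0$ and $C_a=\iota P_a$, where $\iota:\mathbb R^d\to\mathbb R^k$ is an isometry. Pair $X_a=ZP_a-P_aZ$, where $Z^\natural=0$, with $B_a=ZP_a\iota^\top$. The mixed Hessian equals

$$\sum_{j=2}^L\mathbb E_{|w|=j}\sum_{w=uy,\ |y|\ge2}\langle ZP_w-P_wZ,\ P_uZP_y\rangle_F .$$

Each summand is $\langle P_u^\top ZP_u,Z\rangle_F-\langle P_yZP_y^\top,Z\rangle_F$. Its mean is $\|Z\|_F^2$ when $u$ is empty, and zero otherwise. The total is $(L-1)\|Z\|_F^2$, which proves injectivity. By Step 2, the $B$-component of $v$ is almost surely nonzero. □

### B.2 Proof of Theorem 4.1

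Put $\varepsilon_\pm=\varepsilon(1\pm3\zeta)$. On $\Omega$, we have $\|R\|_{\rm r}\le\varepsilon_+$ and $\mathbb ED_aD_a^\top\succeq\varepsilon_-^2I$. Since $\log\varepsilon\ge1/L$,

$$\log\varepsilon_\pm=(1+\mathcal O(L\zeta))\log\varepsilon . \tag{10}$$

In this proof, $\lesssim$ and $\gtrsim$ hide constants independent of $T$ and $s$.

*Upper bound.* Telescoping gives $Y_w-P_w=\sum_{w=uav}P_u(X_a,B_a)R_vE$. By Lemma B.1,

$$\mathcal E^{(T)}(R(s))\lesssim T^2\varepsilon_+^{2T}e^{-2\kappa s}.$$

Fix $\theta>1$. For large $T$, this is below $\tau$ at all times $s\ge\theta T\log\varepsilon_+/\kappa$.

*Lower bound.* Fix $\theta\in(1/2,1)$ and take $s=\theta T\log\varepsilon_-/\kappa$. Then $|B|\asymp\varepsilon_-^{-\theta T}$. Let $|u|=T-2$. Apply Lemma A.2 to the first $L$ hidden steps and $\mathbb ED_aD_a^\top\succeq\varepsilon_-^2I$ to the rest. This gives

$$|B_aD_uC_b|\gtrsim\varepsilon_-^T|B| .$$

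Comparing $R$ with $R^\circ$ gives $\|(R_u)_{22}-D_u\|_{\rm r}\le T\varepsilon_+^T|B|$. By Eq. (10), $T(\varepsilon_+/\varepsilon_-)^T|B|\to0$. Therefore

$$|B_a(R_u)_{22}C_b|\gtrsim\varepsilon_-^{(1-\theta)T}.$$

If $\mathcal E^{(T)}(R(s))\le\tau$, Eq. (9) would bound the left side by a constant times $\sqrt T$. This is impossible for large $T$, so the error exceeds $\tau$ at time $s$.

Let $\theta\to1$ in both bounds and recall that $t=Ld^2s$. All limit points of $t^{(T)}(\tau)/T$ lie in

$$\Big[\frac{Ld^2\log\varepsilon_-}\kappa,\ \frac{Ld^2\log\varepsilon_+}\kappa\Big].$$

The time $t^{(L)}(\tau)$ is finite and independent of $T$. By Lemma B.1 and Eq. (10), both endpoints equal $(1+\mathcal O(L\zeta))\,d^2\log\varepsilon$. The relative error is at most $\sqrt\zeta=\delta$. □
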